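# Weighing the Cherries: How Much Cherry-Picking Does Fairness Force?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model *cherry-picks* when it prefers a worse candidate to a better one from the same sensitive group. Favier and Calders proved that optimizing a fairness measure can make this unavoidable. We ask how much of it is unavoidable, and which model does the least. We weigh each wrongly ordered pair by its difference in merit, the only weight that is stable under label and selection bias. For every confusion matrix we determine the model that cherry-picks least: it tosses a fair coin on one interval of candidates and is deterministic elsewhere. Under an explicit regularity condition, the minimum is exactly half the area of the smallest cap of the Individual Pieces Set containing the matrix. For Equal Odds, we construct a single score that is fair at every threshold and whose cherry-picking, suitably normalized, never exceeds half the area between the ROC curves. Finally, we bound the cherry-picking forced by any fairness requirement that Equal Odds implies, under any evaluation metric. If Equal Odds removes an area $\Lambda$ from the Individual Pieces Set, the bound has order $\sqrt\Lambda$ in general and is linear in $\Lambda$ for regular solutions. The first order and the second constant are optimal.

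## 1 Introduction

Group fairness measures compare the confusion matrices of different communities. They do not record which members of a community receive the positive label. A model can therefore look fair while rejecting strong candidates in favor of weak candidates from the same group.

Favier and Calders [1] studied this behavior through cake-cutting theory. The achievable performances on a group form a convex set, the Individual Pieces Set (IPS), and a model avoids cherry-picking exactly when it lies on the upper boundary of this set. They showed that the optimum of a fairness problem can lie below that boundary.

This makes cherry-picking a yes-or-no property. Exchanging two nearly identical candidates counts the same as replacing the best candidate with the worst. Moreover, a fairness problem only prescribes confusion matrices, and very different models can share the same matrix. A practitioner who must cherry-pick still has to choose among them.

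We therefore ask: *what is the least amount of cherry-picking compatible with a given confusion matrix, and how large can a fairness problem make it?*

The best model comes from letting the labels eat the population from the top, at equal speeds but with different starting times. For regular matrices, the amount it cherry-picks is an area in the IPS. Convex geometry then gives bounds that hold for many fairness problems at once, without solving any of them.

## 2 Measuring Cherry-Picking

**Example 1.** You run admissions for a group whose chances of graduating are uniform on $[0,1]$. Admitting the better half gives 75% accuracy. Your fairness optimizer tells you to admit half of the group with 74% accuracy. Here are four ways to comply:

1. Exchange the very best candidates with the very worst.
2. Reverse each decision with probability 2%.
3. Exchange the candidates just above the cutoff with those just below it.
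4. Toss a fair coin for everyone whose chances lie between 0.4 and 0.6.

With exchanges of the right size, all four have the same confusion matrix. The optimizer cannot tell them apart, but the applicants can.

To compare these options, call $p(x)=P(\mathbf y=1\mid x)$ the *merit* of $x$.

**Definition 1 (Amount of Cherry-Picking).** Draw $x,x'$ independently from a sensitive group and apply a probabilistic model $\hat y$ to each, independently. We set
$$C(\hat y)=\mathbb E\Big[\big(p(x')-p(x)\big)_+\,\mathbb 1\{\hat y(x)=1,\ \hat y(x')=0\}\Big].$$

Thus $C=0$ exactly when the model almost never cherry-picks on the group.

One could instead give a wrongly ordered pair with merits $p<p'$ any weight $\kappa(p,p')>0$, obtaining a measure $C_\kappa$. However, fairness data are often biased [2], and comparisons between models should survive the two simplest biases:

- *Label bias:* negatives are recorded as positive with probability $\alpha$, and positives with probability $\beta>\alpha$.
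- *Selection bias:* individuals with label $y$ are retained with probability $\sigma_y\in(0,1]$.

**Theorem 1.** The following are equivalent:

1. For every finite population and every bias of either kind, the values $C_\kappa(\hat y)$ of all models change by a common positive factor.
2. $\kappa(p,p')$ is a constant multiple of $p'-p$.

*Proof.* In the Appendix. ∎

## 3 Related Works and Contributions

### 3.1 On Fairness in Machine Learning

Group-specific thresholds are optimal for Demographic Parity and Equal Opportunity [3, 4]. For Equal Odds, Hardt et al. [5] randomize with a fixed probability between two thresholds. Small et al. [6] replace this step by continuous probability curves, so that similar individuals have similar chances. Fair coins on a central band also appear in experimental design [7].

Theorems 2 and 3 identify the model that cherry-picks least among all models with the same confusion matrix. For regular matrices it is a two-threshold rule, and its probability is $1/2$ whatever the population.

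### 3.2 On Cherry-Picking

Baumann et al. [8] and Zeng et al. [9] showed that Predictive Parity can force cherry-picking. Favier and Calders [1] extended this to a broad class of measures. More recently, Wilms and Heitz [10] found reversed thresholds on fairness–utility Pareto frontiers, and Benger and Ligett [11] characterized optimal classification under sufficiency.

These results describe optimal decisions and establish that cherry-picking occurs. Baumann et al. also remark that it comes in degrees. To our knowledge, its minimum amount has not been determined or bounded. Theorems 3 and 5 do this.

Favier and Calders suggest that the problem also affects scores. The existence of a randomized score with a prescribed lower concave ROC curve follows from Blackwell's theorem [12]. Theorem 4 adds a sharp bound on cherry-picking at all its thresholds. This gives a new meaning to the area between ROC curves, which is already used as a fairness diagnostic [13].

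### 3.3 On Cake-Cutting

Several of our tools have precedents.

- The quantity $C$ is of the same kind as the overlap term in the decomposition of the Gini index [14]. Theorem 4(1) is the classical area identity for reranking.
- Simultaneous eating comes from Bogomolnaia and Moulin [15].
- For grades of equal size, the minimization in Theorem 2 is a version of Tschiderer's martingale transport problem [16] with a uniform reference measure. Eating models then correspond to his $q$-Bass construction. We give a direct proof that allows arbitrary sizes and atoms.
- Minimal caps, and the reflection used to estimate them, are standard in convex geometry [17]. Our contribution is their identification with least cherry-picking, and its consequences for fairness.

## 4 Notation & Definitions

### 4.1 The Individual Pieces Set

Fix a group $A$ with base rate $\pi=\mathbb E\,p\in(0,1)$, and put $G(t)=P(p>t)$. Order its members from best to worst, breaking ties at random. The resulting *rank* $u$ is uniform on $[0,1]$. Almost surely $p=Q(u)$ for a non-increasing function $Q$, and $\{p>t\}=\{u<G(t)\}$ up to a null set.

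We describe a binary model by the point
$$r=(q,\rho)=\big(P(\hat y=1),\ P(\hat y=1,\mathbf y=1)\big).$$
In [1] the first coordinate is the joint negative rate $\eta=1-\pi-q+\rho$. This change of coordinates preserves the Lebesgue measure $\lambda$.

Accepting the ranks below $q$ gives the largest possible $\rho$, namely $L(q)=\int_0^qQ(u)\,du$. The function $L$ is concave, with slopes in $[0,1]$, and
$$\operatorname{IPS}(A)=\{(q,\rho):\ 0\le q\le1,\ \ \pi-L(1-q)\le\rho\le L(q)\}.$$

**Definition 2 (Forced Cherry-Picking).** For $r\in\operatorname{IPS}(A)$, let $D(r)$ be the infimum of $C(\hat y)$ over the models with point $r$.

We add the subscript $A$ when several groups are involved.

### 4.2 Graded Models

A *graded model* assigns, possibly at random, one of the grades $1,\dots,k$, with grade 1 the best. Binary models are the case $k=2$, with acceptance as grade 1. We extend Definition 1 by counting the pairs in which $x$ gets a strictly better grade than $x'$. Write
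$$m_j=P(\text{grade }j),\qquad G_j(t)=P(\text{grade }j,\ p>t),\qquad \rho_j=\int_0^1G_j(t)\,dt .$$
Since $\rho_j=P(\text{grade }j,\ \mathbf y=1)$, the vectors $\boldsymbol m$ and $\boldsymbol\rho$ encode the confusion matrix. Grades with $m_j=0$ can be discarded.

**Lemma 1.** Every graded model satisfies
$$C=\int_0^1\sum_{i<j}(m_i-G_i)G_j\,dt=\sum_{i<j}m_i\rho_j-\frac12\int_0^1G^2dt+\frac12\sum_j\int_0^1G_j^2\,dt.\tag{1}$$
A binary model with $\delta=L(q)-\rho$ satisfies $\delta^2\le C\le\delta$.

*Proof.* The first equality follows from $(p'-p)_+=\int_0^1\mathbb 1\{p\le t<p'\}\,dt$ and independence. The second follows from $\sum_jG_j=G$.

In the binary case the integrand is $(q-G_1)(G-G_1)$, a product of two numbers in $[0,1]$. The smaller one is $e=\min(q,G)-G_1$, and $\int_0^1e\,dt=L(q)-\rho$. Hence $\delta^2\le\int e^2\le C\le\int e=\delta$. ∎

## 5 Connecting Cherry-Picking and Cake-Cutting

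### 5.1 Eating the Cake

Lay out the group as a cake $[0,1]$, ordered by rank. Grade $j$ arrives at time $s_j$, eats at unit speed from the best remaining end, and leaves at time $s_j+m_j$. Grades that are present together share equally.

Formally, for $\boldsymbol s\in\mathbb R^k$ and $u\in[0,1]$, let
$$g^{\boldsymbol s}_j(u)=\min\{m_j,(\tau-s_j)_+\},\qquad\text{with $\tau$ chosen so that }\sum_jg^{\boldsymbol s}_j(u)=u.$$
Each term is continuous and non-decreasing in $\tau$. Thus a suitable $\tau$ exists, and the values do not depend on its choice.

**Definition 3 (Eating Model).** The *eating model* with arrival times $\boldsymbol s$ gives grade $j$ to rank $u$ with probability $(g_j^{\boldsymbol s})'(u)$.

In other words, it picks uniformly among the grades present when $u$ is eaten. Its grades have sizes $m_j$, and its tails are $G^{\boldsymbol s}_j(t)=g^{\boldsymbol s}_j(G(t))$.

**Theorem 2.** For every graded model $\hat y$ there is an eating model $\hat y^{\boldsymbol s}$ with the same confusion matrix. Any such eating model satisfies
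$$C(\hat y)\ \ge\ C(\hat y^{\boldsymbol s})+\frac12\sum_j\int_0^1(G_j-G_j^{\boldsymbol s})^2\,dt .$$
In particular, eating models minimize cherry-picking for their confusion matrix, and all minimizers have the same joint distribution of merit and grade.

*Proof.* Let $\Pi(u)=\{\boldsymbol g:\ 0\le g_j\le m_j,\ \sum_jg_j=u\}$. We claim that
$$\big\langle \boldsymbol g^{\boldsymbol s}(u)+\boldsymbol s,\ \boldsymbol g-\boldsymbol g^{\boldsymbol s}(u)\big\rangle\ge0\qquad\text{for all }\boldsymbol g\in\Pi(u).\tag{2}$$
The entries of the second vector sum to zero, so the product equals $\sum_j(g_j^{\boldsymbol s}+s_j-\tau)(g_j-g_j^{\boldsymbol s})$. If $\tau<s_j$, then $g_j^{\boldsymbol s}=0$ and both factors are non-negative. If $\tau>s_j+m_j$, then $g_j^{\boldsymbol s}=m_j$ and both are non-positive. Otherwise the first factor vanishes. This proves (2).

Let $\boldsymbol\rho^{\boldsymbol s}=\int_0^1\boldsymbol G^{\boldsymbol s}dt$. The vector $\boldsymbol G(t)$ of tails of $\hat y$ lies in $\Pi(G(t))$, so integrating (2) gives
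$$\big\langle\boldsymbol s,\ \boldsymbol\rho^{\boldsymbol s}-\boldsymbol\rho\big\rangle\ \le\ \int_0^1\big\langle\boldsymbol G^{\boldsymbol s},\ \boldsymbol G-\boldsymbol G^{\boldsymbol s}\big\rangle\,dt\ \le\ 1.\tag{3}$$

*Existence.* By (2), $\boldsymbol g^{\boldsymbol s}(u)$ is the Euclidean projection of $-\boldsymbol s$ onto $\Pi(u)$. It is therefore continuous in $\boldsymbol s$, and so is $\boldsymbol\rho^{\boldsymbol s}$. For $N>0$, the map $\boldsymbol s\mapsto N(\boldsymbol\rho^{\boldsymbol s}-\boldsymbol\rho)$ sends $[-N,N]^k$ to itself, so it has a fixed point by Brouwer's theorem. At this point (3) gives $\|\boldsymbol\rho^{\boldsymbol s}-\boldsymbol\rho\|^2\le1/N$. Hence $\boldsymbol\rho$ lies in the closure of $\{\boldsymbol\rho^{\boldsymbol s}:\boldsymbol s\in\mathbb R^k\}$.

This set is compact. Indeed, we can start the clock at the first arrival and delete all periods in which nobody eats, without changing the model. The meal then ends by time 1, so it suffices to consider $\boldsymbol s\in[0,1]^k$. Therefore $\boldsymbol\rho^{\boldsymbol s}=\boldsymbol\rho$ for some $\boldsymbol s$.

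*Optimality.* For any such $\boldsymbol s$, identity (1) gives
$$C(\hat y)-C(\hat y^{\boldsymbol s})=\int_0^1\big\langle\boldsymbol G^{\boldsymbol s},\boldsymbol G-\boldsymbol G^{\boldsymbol s}\big\rangle\,dt+\frac12\int_0^1\|\boldsymbol G-\boldsymbol G^{\boldsymbol s}\|^2dt .$$
The first integral is non-negative by (3). Uniqueness follows because the sizes and the right-continuous tails determine the joint distribution. ∎

With two grades, the meal consists of a solitary phase, a shared phase and another solitary phase, any of which may be empty. This gives the following.

**Corollary 1.** For every $r\in\operatorname{IPS}(A)$, the value $D(r)$ is attained by a model that tosses a fair coin on one interval of ranks and takes a constant deterministic decision on each side of it.

### 5.2 Cherry-Picking as an Area

The natural case is the one in which everybody better than the interval is accepted and everybody worse is rejected.

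**Definition 4 (Regular Point).** A point $(q,\rho)\in\operatorname{IPS}(A)$ is *regular* if
$$\rho=\tfrac12\big(L(q-h)+L(q+h)\big)\qquad\text{for some }0\le h\le\min(q,1-q).\tag{4}$$

The right-hand side is continuous and non-increasing in $h$, and it starts at $L(q)$. So for $0<q\le1/2$, regularity means that *the precision is at least that of the threshold model accepting twice as many people*. For $1/2\le q<1$, it means the same with the labels exchanged.

**Theorem 3.** Let $r=(q,\rho)$ be regular, with $h$ as in (4). Then $D(r)$ is attained by accepting the ranks below $q-h$, rejecting those above $q+h$, and tossing a fair coin in between. Moreover,
$$D(r)=\frac12\,\min\big\{\lambda(\operatorname{IPS}(A)\cap H):\ H\text{ a closed half-plane containing }r\big\}.$$

*Proof.* Put $a=q-h$ and $b=q+h$. By (4), the stated model has point $r$. It is the eating model in which acceptance arrives at time $0$ and rejection at time $a$, so it is optimal by Theorem 2.

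Let $\Gamma$ be the region between the graph of $L$ and its chord over $[a,b]$. Only pairs with both ranks in $[a,b]$ can be wrongly ordered, each with probability $1/4$. Therefore
$$D(r)=\frac14\iint_{a<u<u'<b}\big(Q(u)-Q(u')\big)\,du\,du'=\frac14\int_a^b\big(2L(v)-L(a)-L(b)\big)\,dv=\frac12\lambda(\Gamma).\tag{5}$$

By concavity, the half-plane above the chord meets the IPS in $\Gamma$, up to a null set. When $h=0$, use a supporting line instead. So the minimum is at most $\lambda(\Gamma)$.

Conversely, each $z\in\Gamma$ is attained by a mixture of threshold models with cutoffs in $[a,b]$. Reversing the decisions of this mixture on $[a,b]$ gives a model with point $2r-z$. Hence the IPS contains $\Gamma\cup(2r-\Gamma)$. This set has area $2\lambda(\Gamma)$ and is symmetric about $r$, so every half-plane containing $r$ contains at least half of its area. ∎

Lemma 1 places $D$ between $\delta^2$ and $\delta$. For smooth populations we can now find its exact order.

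**Corollary 2.** Suppose that $0<q<1$ and $Q'(q)=-1/f<0$, so that $f$ is the density of merit at the cutoff. Then
$$D\big(q,L(q)-\delta\big)\sim\tfrac23\sqrt{2f}\;\delta^{3/2}\qquad\text{as }\delta\downarrow0 .$$

*Proof.* We have $L(q+v)=L(q)+Q(q)v-v^2/(2f)+o(v^2)$. So for small $\delta$ the point is regular, with $\delta\sim h^2/(2f)$, and (5) gives $D\sim h^3/(3f)$. ∎

**Example 2 (Example 1 Revisited).** Here $q=1/2$ and $\delta=0.005$. Let $v$ be the mass exchanged in each direction, or the probability of reversal. Direct integration gives:

| Option | Constraint | Formula for $C$ | $10^4\,C$ |
|---|---|---|---|
| Exchange the extremes | $v(1-v)=\delta$ | $v(1-2v)/4+v^2(1-v)$ | 12.7 |
| Reverse at random | $v/4=\delta$ | $v(1-v)/24+v^2/8$ | 8.7 |
| Exchange near the cutoff | $v^2=\delta$ | $v^3$ | 3.5 |
| Fair coin | $h^2/2=\delta$ | $h^3/3$ | 3.3 |

No model improves on the last row. The first two rows have order $\delta$, so they exceed the minimum by an unbounded factor as $\delta\to0$.

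## 6 Cherry-Picking with Scores

Often a score must be published before the threshold is chosen. Its decisions are then nested, and we cannot optimize each of them separately.

We represent a *score* by a randomized position $V$ in a queue, uniform on $[0,1]$ over the group. The threshold $q$ accepts $\{V\le q\}$. The *curve* of the score is $M(q)=\mathbb E[p\,\mathbb 1\{V\le q\}]$. Its total cherry-picking is $C(V)=\mathbb E[(p'-p)_+\mathbb 1\{V<V'\}]$, where primes denote an independent copy.

**Theorem 4.** Let $M\le L$ be concave on $[0,1]$, with $M(0)=0$ and $M(1)=\pi$.

1. Every score with curve $M$ has $C(V)=\int_0^1(L-M)$.
2. There is a score with curve $M$ such that, simultaneously for all $q$,
$$C\big(\mathbb 1\{V\le q\}\big)\le\frac12\int_0^1(L-M).$$
3. The constant $1/2$ cannot be lowered for any group whose merit is not constant.

*Proof.* (1) Write $(p'-p)_+=\max(p,p')-p$. By symmetry, $C(V)=\frac12\mathbb E\max(p,p')-\int_0^1M$. The score $V=u$ has curve $L$ and does not cherry-pick, so the first term equals $\int_0^1L$.

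(2) Fix $k$, and let $\boldsymbol\ell$ and $\boldsymbol\rho$ list the increments of $L$ and $M$ over the intervals $I_j=[\frac{j-1}k,\frac jk]$. Both vectors are non-increasing and have the same total, and the partial sums of $\boldsymbol\rho$ are at most those of $\boldsymbol\ell$. By the Hardy–Littlewood–Pólya theorem [18], these conditions imply $\boldsymbol\rho=S\boldsymbol\ell$ for a doubly stochastic matrix $S$. Giving grade $j$ to the ranks in $I_i$ with probability $S_{ji}$ realizes $\boldsymbol\rho$ with all $m_j=1/k$.

By Theorem 2, an eating model has the same confusion matrix. With equal sizes, $s_i\le s_j$ implies $\rho_i\ge\rho_j$. After permuting grades with equal $\rho_j$, we may therefore assume $s_1\le\dots\le s_k$. Give each individual of grade $j$ a position $V_k$ drawn uniformly from $I_j$. The curve $M_k$ of this score interpolates $M$ linearly at the points $j/k$.

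The grades arrive and leave in the same order. Hence, given the rank $u$, the position $V_k$ is uniform on an interval whose two endpoints are non-decreasing in $u$.

Consider ranks $u<u'$, with intervals $[a,b]$ and $[a',b']$. The inversion $V_k'<V_k$ requires both positions to lie in the overlap $[a',b]$. Conditional on this, they are independent and identically uniform. The inversion then has probability $1/2$, while $V_k'\le q<V_k$ has probability at most $1/4$. Thus
$$P(V_k'\le q<V_k\mid u,u')\le\tfrac12\,P(V_k'<V_k\mid u,u').$$
Multiply by $Q(u)-Q(u')$, integrate over $u<u'$ and use part (1):
$$C\big(\mathbb 1\{V_k\le q\}\big)\le\frac12\int_0^1(L-M_k).\tag{6}$$

Along a subsequence, the laws of $(u,V_k)$ converge weakly to the law of a pair $(u,V)$. Sampling $V$ given $u$ defines a score. Both marginals are uniform, so the probabilities of all rectangles converge. In particular, the tails $P(u<G(t),\,V_k\le q)$ converge for all $t$ and $q$.

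By dominated convergence and (1), the curves and the left-hand side of (6) converge to those of $V$. Finally, $M$ is continuous, since it is concave and $\pi q\le M(q)\le L(q)$. So $M_k\to M$ uniformly, and $V$ has the required properties.

(3) Obtain $M$ by replacing a non-straight arc of $L$ with its chord. By (5), every model at the midpoint of the chord has $C\ge\frac12\int_0^1(L-M)>0$. ∎

Now consider finitely many groups with arbitrary base rates. Let $\operatorname{ROC}_A$ be the optimal ROC curve of $A$, with area $\operatorname{AUC}_A$. The best error rates allowed by Equal Odds lie on the lower envelope of these curves [5]. Call the area under the envelope $\operatorname{AUC}_{\rm EO}$.

**Corollary 3.** There is a single randomized score whose thresholds all satisfy Equal Odds and trace the whole lower envelope, and for which every threshold satisfies
$$\frac{C_A}{\pi_A(1-\pi_A)}\le\frac12\big(\operatorname{AUC}_A-\operatorname{AUC}_{\rm EO}\big)\qquad\text{for every group }A .$$
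For two groups, the left-hand sides sum to at most $\frac12\int_0^1|\operatorname{ROC}_A-\operatorname{ROC}_B|$. The constant is optimal.

*Proof.* The map $(q,\rho)\mapsto\big(\frac{q-\rho}{1-\pi_A},\frac{\rho}{\pi_A}\big)$ gives the false and true positive rates, and it divides areas by $\pi_A(1-\pi_A)$. The envelope, including any initial vertical segment, pulls back to a concave curve $M_A\le L_A$ with the same endpoints. Apply Theorem 4 in each group.

The mean of the two rates parametrizes the envelope, and in each group it is a continuous, strictly increasing function of $q$. Rescale each score by this function. A common threshold then gives the same rates in every group. For sharpness, take two groups with the curves $L$ and $M$ from the proof of Theorem 4(3). ∎

## 7 How Much Cherry-Picking Optimizing Fairness Can Force

Let the population $X$ consist of finitely many groups $A$, with proportions $w_A>0$. A *fairness problem* asks us to maximize
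$$\mathcal E(\hat y)-\Phi(\hat y).$$
The evaluation metric $\mathcal E$ is any continuous function of the overall joint rates $(\eta,\rho)$ that is non-decreasing in both. It is *strict* if it is strictly increasing in both. The penalty $\Phi$ is any lower semicontinuous function of the groups' confusion matrices with values in $[0,\infty]$, so hard constraints are allowed.

We assume that $\Phi$ *vanishes on the models satisfying Equal Odds*. This covers the measures $|\mathcal F(\hat y|_A)-\mathcal F(\hat y|_B)|$ of [1] whenever $\mathcal F$ is a continuous function of the true and false positive rates. When the base rates agree, it covers every continuous function $\mathcal F$ of the confusion matrix.

Let $\operatorname{IPS}_{\rm EO}\subseteq\operatorname{IPS}(X)$ be the set of overall points of Equal Odds models, and put
$$\Lambda=\lambda\big(\operatorname{IPS}(X)\smallsetminus\operatorname{IPS}_{\rm EO}\big)=2\pi_X(1-\pi_X)\big(\operatorname{AUC}_X-\operatorname{AUC}_{\rm EO}\big).$$
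This number depends on neither $\mathcal E$ nor $\Phi$.

**Theorem 5.** Every such fairness problem has a solution, with group points $r_A$, for which
$$\sum_Aw_A\,C_A\le\sqrt{\Lambda/2}\tag{7}$$
and
$$\Bigg(\sum_{A:\ r_A\text{ regular}}w_A\sqrt{C_A}\Bigg)^2\le\frac\Lambda4 .\tag{8}$$
If $\mathcal E$ is strict, every solution satisfies (7), and every solution satisfies (8) once it is replaced by the corresponding eating models. The order $\sqrt\Lambda$ in (7) and the constant $1/4$ in (8) are optimal.

*Proof.* Equal Odds is preserved by mixing models and by reversing all decisions, and it holds for the two constant models. Hence $\operatorname{IPS}_{\rm EO}$ is a compact, convex and centrally symmetric set. Its upper boundary is a concave function $M\le L_X$ with the same endpoints as $L_X$. It follows that $M$ has slopes in $[0,1]$ and that $\int_0^1(L_X-M)=\Lambda/2$.

A solution exists by compactness. Let $r=(q,\rho)=\sum_Aw_Ar_A$ be its overall point. If $\rho<M(q)$, an Equal Odds model at $(q,M(q))$ has larger $\eta$, larger $\rho$ and no penalty. This is impossible when $\mathcal E$ is strict, and otherwise that model is also a solution. So we may assume
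$$\rho\ge M(q).$$

*Proof of (7).* Write $r_A=(q_A,\rho_A)$. By Lemma 1,
$$\sum_Aw_AC_A\le\sum_Aw_A\big(L_A(q_A)-\rho_A\big)\le L_X(q)-\rho\le L_X(q)-M(q)=:d.$$
The function $L_X-M$ is non-negative, 1-Lipschitz and zero at both endpoints. The region under its graph therefore contains a triangle of height $d$ and base $2d$. Hence $d^2\le\Lambda/2$.

*Proof of (8).* Replace the solution by an eating model in each group. The objective is unchanged, (7) still holds, and now $C_A=D_A(r_A)$.

Let $t\in[0,1]$ be the slope of a supporting line of $M$ at $q$, and let $U_t(q',\rho')=\rho'-tq'$ be the Immediate Utility. Consider the caps
$$\Gamma_A=\{z\in\operatorname{IPS}(A):\ U_t(z)\ge U_t(r_A)\}.$$
Every point of the Minkowski sum $\sum_Aw_A\Gamma_A$ belongs to $\operatorname{IPS}(X)$ and has utility at least $U_t(r)\ge M(q)-tq$. Such a point lies between the graphs of $M$ and $L_X$, so the sum has area at most $\Lambda/2$.

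The Brunn–Minkowski inequality [19] states that $\lambda(K+K')^{1/2}\ge\lambda(K)^{1/2}+\lambda(K')^{1/2}$ for non-empty compact convex sets in the plane. It gives
$$\sum_Aw_A\sqrt{\lambda(\Gamma_A)}\le\sqrt{\Lambda/2}.$$
When $r_A$ is regular, Theorem 3 gives $C_A\le\lambda(\Gamma_A)/2$, and (8) follows.

The two sharpness examples are in the Appendix. ∎

We note three consequences.

- The groups constructed for the impossibility theorem of [1] have equal base rates and nested sets $\operatorname{IPS}(B)\subseteq\operatorname{IPS}(A)$. Then $\operatorname{IPS}_{\rm EO}=\operatorname{IPS}(B)$ and $\operatorname{IPS}(X)\subseteq\operatorname{IPS}(A)$, so $\Lambda\le\lambda(\operatorname{IPS}(A)\,\triangle\,\operatorname{IPS}(B))$. This is the Fréchet–Nikodym distance that [1] uses to define continuity. For measures based on the confusion matrix, it also bounds the size of the effect.
- A group with a regular point needs at most $\Lambda/(4w_A^2)$ cherry-picking. The guarantee is weakest for small minorities.
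- Regularity cannot be dropped from (8). In the second example of the Appendix, every solution accepts only the worst members of the minority, and the cherry-picking has order at least $\sqrt\Lambda$.

## 8 Conclusions, Future Work and Limitations

Our results do not say that a small amount of cherry-picking is acceptable. They separate the amount $D$ forced by a confusion matrix from the excess $C-D$ caused by its implementation. The excess can always be removed without changing any group fairness measure or evaluation metric.

We assumed binary labels, independent decisions and known merits. If only a score calibrated within each group is available, the results apply to its post-processing. They then measure cherry-picking relative to that score.

Theorem 5 does not cover Predictive Parity with unequal base rates, although Theorem 2 still gives the best implementation of any of its solutions. We have not determined the best constant in (7). It also remains open whether an analogue of Theorem 3 holds for three or more true labels, where candidates no longer have a single order of merit.

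## Appendix

### Proof of Theorem 1

Label bias sends $p$ to $\alpha+(\beta-\alpha)p$, so it multiplies $C$ by $\beta-\alpha$. Selection bias reweights individuals in proportion to $\omega(p)=\sigma_1p+\sigma_0(1-p)$ and sends $p$ to $Tp=\sigma_1p/\omega(p)$. Since
$$\omega(p)\,\omega(p')\,(Tp'-Tp)=\sigma_0\sigma_1\,(p'-p),\tag{9}$$
it also multiplies $C$ by a constant. So the second statement implies the first.

Conversely, normalize $\kappa(0,1)=1$ and put $\psi(p,p')=\kappa(p,p')/(p'-p)>0$. Take a finite population whose distinct merits include $0$, $p$, $p'$ and $1$. With masses $\mu_i$ and acceptance probabilities $\varphi_i$,
$$C_\kappa=\sum_{p_i<p_j}\mu_i\mu_j\,\kappa(p_i,p_j)\,\varphi_i(1-\varphi_j).$$
A bias must multiply the coefficients of all the monomials $\varphi_i\varphi_j$ by the same factor. Comparing the pair $(p,p')$ with the pair $(0,1)$, and using (9), we obtain
$$\psi\big(\alpha+(\beta-\alpha)p,\ \alpha+(\beta-\alpha)p'\big)=\psi(\alpha,\beta)\,\psi(p,p'),\qquad \psi(Tp,Tp')=\psi(p,p').$$

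The maps $T$ fix $0$ and $1$ and act transitively on $(0,1)$. By the second identity, $\psi(0,p)=c_0$ and $\psi(p,1)=c_1$ are therefore constant for $0<p<1$.

The first identity with $(\alpha,\beta)=(p,p')=(0,\frac12)$ gives $c_0=c_0^2$. With $(\alpha,\beta)=(p,p')=(\frac12,1)$ it gives $c_1=c_1^2$. Hence $c_0=c_1=1$. Finally, for $0<a<b<1$, it gives
$$\psi(a,b)=\psi(a,1)\,\psi\Big(0,\frac{b-a}{1-a}\Big)=1.\qquad∎$$

### Sharpness in Theorem 5

**The constant in (8).** Let $A$ have weight $1-\theta$, with merits $0$ and $1$ in equal proportions. Let $B$ have weight $\theta$ and constant merit $1/2$. Take
$$\mathcal E=(1+\eta)(1+\rho),\qquad \mathcal F=2(\eta+\rho),$$
both of which are strict evaluation metrics.

Every model has accuracy $1/2$ on $B$. If its accuracy on $A$ is $\frac12+z$, the penalty is $2|z|$, while
$$\mathcal E\le\Big(\frac54+\frac{(1-\theta)z}{2}\Big)^2\le\frac{25}{16}+\frac{11}{8}|z|.$$
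So the solutions are exactly the models with $z=0$ and overall $\eta=\rho=1/4$. They have overall acceptance rate $1/2$, and hence $|q_A-\frac12|\le\frac{\theta}{2(1-\theta)}$.

On $A$, the amount of cherry-picking is the product of the two joint error rates. Thus $C_A=q_A(1-q_A)/4$, which tends to $1/16$ uniformly over all solutions as $\theta\to0$. The solution with $q_A=q_B=1/2$ is regular in both groups, and the left-hand side of (8) equals $(1-\theta)^2/16$.

In the coordinates $(\eta,\rho)$ we have $\operatorname{IPS}(X)\subseteq[0,\frac12]^2$, so $\Lambda/4\le1/16$. The ratio of the two sides of (8) tends to 1.

**The order in (7).** For $0<\theta<1/6$, take $w_A=3/4$, $w_B=1/4$ and the following distributions of merit:

| Merit | $1$ | $3/4$ | $1/2$ | $0$ |
|---|---|---|---|---|
| $A$ | $\theta$ | $0$ | $\frac12-2\theta$ | $\frac12+\theta$ |
| $B$ | $0$ | $2\theta$ | $\frac12-3\theta$ | $\frac12+\theta$ |

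Both base rates are $1/4$. The graph of $L_A-L_B$ is a triangle of base $2\theta$ and height $\theta/4$. Hence the two sets are nested and $\Lambda\le\theta^2/2$.

Take $\mathcal E=U_{7/8}$ and $\mathcal F=|U_{3/4}|$, and write $z_A,z_B$ for the values of $\mathcal F$ on the groups.

- On $A$, the inequality $p-\frac78\le\frac12(p-\frac34)$ gives $U_{7/8}\le z_A/2$. Also $U_{7/8}\le\theta/8$.
- On $B$, we have $p-\frac78\le\frac76(p-\frac34)\le0$, so $U_{7/8}\le-\frac76z_B$. Equality requires that only individuals of merit $0$ are accepted.

The objective is therefore at most
$$\frac38\min\Big(z_A,\frac\theta4\Big)-\frac7{24}z_B-|z_A-z_B|.$$
For fixed $z_A$ this is uniquely maximized at $z_B=z_A$. Its overall maximum is then $\theta/48$, reached only at $z_A=z_B=\theta/4$. This value is attained by accepting the individuals of merit $1$ in $A$ and a mass $\theta/3$ of individuals of merit $0$ in $B$.

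Every solution must attain equality throughout. So it accepts a mass $\theta/3$ of $B$, all of merit $0$, and $C_B=\frac\theta3\,\pi_B=\theta/12$. Consequently every solution satisfies
$$w_AC_A+w_BC_B\ \ge\ \frac{\theta}{48}\ \ge\ \frac1{24}\sqrt{\Lambda/2},$$
while $\Lambda\to0$ as $\theta\to0$. ∎
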